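\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\vone}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}

\title{The sharp gap between centroid-based and distance-based\\
Wasserstein $K$-means for Gaussian measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $K$-means cost of a cluster can be measured from its centroid or from its pairwise distances. The two costs agree for Euclidean data, while for probability measures under the $2$-Wasserstein metric their ratio can approach $2$. We ask how large the ratio can be for Gaussian measures. For $n$ Gaussians with arbitrary means and covariances in arbitrary dimension, we show that the largest value is exactly $1+\sqrt{(n-2)/(2n-2)}$. We also find all configurations that attain it: they are built from regular simplices of symmetric matrices in a Clifford algebra. Consequently, on Gaussian data each formulation of Wasserstein $K$-means approximates the other within the factor $1+1/\sqrt2$. This factor is optimal in both directions, and exactness of the semidefinite program (SDP) relaxation does not improve it. The same inequality shows that the Jung constant of Gaussian measures is $\cos(\pi/8)$, and it gives a sharp comparison between two multivariate quantum fidelities.
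\end{abstract}

\section{Introduction}
\label{sec:intro}

Clustering methods are often applied to observations that are themselves probability distributions. Suppose we are given $\mu_1,\dots,\mu_n$ in the space $\mathcal P_2(\R^p)$ of distributions with finite second moments, equipped with the $2$-Wasserstein metric $W_2$. \citet{ZCY} compared two ways of dividing such data into $K$ groups, one based on barycenters and one based on pairwise distances. They showed by example that the two can assign different labels. They recommended the pairwise formulation and studied exact recovery by its SDP relaxation when the $\mu_i$ are Gaussian.

In this paper, we ask how far apart the two formulations can be on Gaussian data. The answer tells us how much of the barycenter objective can be lost by a method that only sees pairwise distances.

{\bf Background on the two formulations.} For a nonempty cluster $G\subset[n]=\{1,\dots,n\}$, define the \emph{centroid-based} and \emph{distance-based} costs
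\begin{equation}
\label{eqn:costs}
\sC(G)=\inf_{\nu\in\mathcal P_2(\R^p)}\sum_{i\in G}W_2^2(\mu_i,\nu),
\qquad
\sD(G)=\frac1{2|G|}\sum_{i,j\in G}W_2^2(\mu_i,\mu_j).
\end{equation}
A minimizer $\nu$ is a Wasserstein barycenter \citep{AC}. We omit $G$ when $G=[n]$. For a partition $\cG=\{G_1,\dots,G_K\}$ of $[n]$ into nonempty clusters, put $\sC(\cG)=\sum_k\sC(G_k)$ and $\sD(\cG)=\sum_k\sD(G_k)$. The two versions of Wasserstein $K$-means minimize $\sC(\cG)$ and $\sD(\cG)$ respectively. For point masses, the parallelogram law gives $\sC=\sD$. In general one only has
\begin{equation}
\label{eqn:factor_two}
\sD\le\sC\le2\,\sD .
\end{equation}

{\bf Our contributions.} Let
\[
\gamma_n=\sqrt{\frac{n-2}{2n-2}},\qquad n\ge2,
\]
which increases from $0$ to $1/\sqrt2$. (i) We prove that $\sC\le(1+\gamma_n)\sD$ for any $n$ Gaussian measures, with no assumption on dimension or conditioning, and that the constant is optimal for every $n$ (Theorem~\ref{thm:main}). (ii) We characterize equality and find the smallest dimension in which it occurs (Theorem~\ref{thm:equality}). (iii) We show that $1+1/\sqrt2$ is the exact worst-case loss from solving either $K$-means problem in place of the other (Theorem~\ref{thm:kmeans}). (iv) We deduce optimal bounds for enclosing balls and for quantum fidelities (Corollaries~\ref{cor:jung} and~\ref{cor:fidelity}).

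{\bf Existing work.} Centroid-based Wasserstein $K$-means was studied by \citet{Dom}. The bounds~\eqref{eqn:factor_two} are well known; see \citet[Propositions 4.2 and 4.3]{vL1} and their proofs, and \citet{Bor} for a related $2$-approximation. For covariance matrices, the closest results come from quantum information. \citet{AKF} bound the optimal average fidelity of a family of states by pairwise fidelities, which corresponds to $\sD\le\sC$. \citet{NMLW} give two-sided bounds, recalled in Section~\ref{subsec:fidelity}, whose worst case is again the factor $2$. To our knowledge, no dimension-free constant below $2$ was known for Gaussians.

Several ingredients of our argument are classical. The extremal subspaces are the half-dimensional equi-isoclinic subspaces of \citet{LS}, described explicitly by \citet{FGI}. The auxiliary SDP in our proof is the usual relaxation of the generalized Procrustes problem \citep{BKS}, for which the pairwise bound goes back to \citet{tB}. Passing to a maximizer and combining its optimality conditions with a second-moment estimate is a strategy from the study of projection constants \citep{KT}. We also use the decomposition of \citet{Hoe}, and the minimax link between variance and circumradius found in \citet{LM} and \citet{Pass}.

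\section{The two costs in the Wasserstein space}
\label{sec:examples}

We begin with examples. Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the Euclidean or Frobenius norm and inner product, $\|\cdot\|_*$ is the nuclear norm, and psd stands for positive semidefinite. The standard transport facts that we use are collected in Appendix~\ref{app:background}.

\subsection{General measures}

The factor $2$ in~\eqref{eqn:factor_two} cannot be lowered without assumptions on the data. The next example is included for comparison. Similar configurations on a circle appear in \citet{vL2}.

\begin{ex}[\bf Interlaced polygons]
\label{ex:polygons}
Color the vertices of a regular $3N$-gon on the unit circle cyclically with three colors, where $N\ge2$. Let $\mu_i$ be uniform on the $i$-th color class and put $\omega=2\pi/(3N)$. Then $W_2(\mu_i,\mu_j)=2\sin(\omega/2)$ for $i\ne j$, so $\sD=4\sin^2(\omega/2)$. Among any three distinct vertices, some two are not adjacent. Hence~\eqref{eqn:gluing} gives $\sC\ge\frac13\{8\sin^2(\omega/2)+4\sin^2\omega\}$, and
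\[
\sC/\sD\ge\tfrac13\{2+4\cos^2(\omega/2)\}\longrightarrow2\qquad\text{as }N\to\infty.
\]
\end{ex}

\subsection{Gaussian measures}

Now let $\mu_i=N(m_i,V_i)$, where $V_i$ is psd and may be singular. Then \citep{Gel,BJL}
\begin{equation}
\label{eqn:bures}
W_2^2(\mu_i,\mu_j)=\|m_i-m_j\|^2+\Tr V_i+\Tr V_j-2\,\|V_i^{1/2}V_j^{1/2}\|_* .
\end{equation}

\begin{ex}[\bf Commuting covariances]
If the $V_i$ commute, then~\eqref{eqn:bures} is the squared Euclidean distance between the pairs $(m_i,V_i^{1/2})$. Averaging these pairs gives a Gaussian center of cost $\sD$. Therefore $\sC=\sD$.
\end{ex}

Anticommuting matrices give the opposite extreme. For $n\ge3$, we call real symmetric $q\times q$ matrices $X_1,\dots,X_n$ a \emph{Clifford simplex} if
\begin{equation}
\label{eqn:clifford}
X_i^2=I,\qquad X_iX_j+X_jX_i=-\frac2{n-1}\,I\quad(i\ne j).
\end{equation}
To construct one, consider the standard $2^\ell\times2^\ell$ matrices
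\begin{equation}
\label{eqn:generators}
E_a=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(a-1)}\otimes
\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(\ell-a)},\qquad a\in[\ell].
\end{equation}
They are symmetric, square to $I$, and anticommute in pairs. Take $\ell=n-1$ and $X_i=\sum_au_{i,a}E_a$, where the unit vectors $u_1,\dots,u_n\in\R^{n-1}$ have pairwise inner products $-1/(n-1)$.

\begin{lem}[\bf Clifford simplices as subspace configurations]
\label{lem:clifford}
Let $n\ge3$, and let $P_1,\dots,P_n$ be orthogonal projections on $\R^q$. The matrices $X_i=2P_i-I$ form a Clifford simplex if and only if
\begin{equation}
\label{eqn:isoclinic}
\sum_{i=1}^nP_i=\frac n2\,I\qquad\text{and}\qquad P_iP_jP_i=\gamma_n^2P_i\quad(i\ne j).
\end{equation}
In that case every $P_i$ has rank $q/2$.
\end{lem}

Subspaces satisfying~\eqref{eqn:isoclinic} are called an \emph{equi-isoclinic tight fusion frame} of half dimension. By \citet{LS} and \citet[Theorem 3.2]{FGI}, such a frame exists in $\R^{2r}$ if and only if $n\le\mathrm{RH}(r)+2$. Here the Radon--Hurwitz number is $\mathrm{RH}(r)=8b+2^c$ when $r$ is an odd multiple of $2^{4b+c}$ with $0\le c\le3$.

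\begin{ex}[\bf Clifford clusters]
\label{ex:clifford}
Take a Clifford simplex and set $\mu_i=N(0,P_i)$. By~\eqref{eqn:bures} and~\eqref{eqn:isoclinic}, $W_2^2(\mu_i,\mu_j)=q(1-\gamma_n)$ for $i\ne j$, so $\sD=(n-1)q(1-\gamma_n)/2$. The center $N(0,I/4)$ has cost $nq/4$, and Lemma~\ref{lem:support} shows that no center does better. Since $1-\gamma_n^2=n/(2n-2)$,
\[
\frac{\sC}{\sD}=\frac{n}{2(n-1)(1-\gamma_n)}=1+\gamma_n .
\]
For $n=3$ and $q=2$, the measures lie on three lines at $60^\circ$ in the plane. In general $P_i=(I+tX_i)V(I+tX_i)$ with $V=I/4$ and $t=1$. This is the parameterization of a cluster used by \citet{ZCY}, at the value of $t$ where $I+tX_i$ becomes singular.
\end{ex}

\section{A sharp parallelogram inequality and its equality cases}
\label{sec:main}

Our main result states that no Gaussian cluster is worse than Example~\ref{ex:clifford}.

\begin{thm}[\bf Sharp comparison for Gaussians]
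\label{thm:main}
Let $n\ge2$ and $p\ge1$. For any Gaussian measures $\mu_1,\dots,\mu_n$ on $\R^p$, there is a Gaussian measure $\nu$ such that
\begin{equation}
\label{eqn:main}
\sum_{i=1}^nW_2^2(\mu_i,\nu)\le\Big(1+\sqrt{\frac{n-2}{2n-2}}\,\Big)\,\frac1{2n}\sum_{i,j=1}^nW_2^2(\mu_i,\mu_j).
\end{equation}
If all $\mu_i$ have mean zero, so does $\nu$. In particular, $\sD\le\sC\le(1+\gamma_n)\sD$. For each $n$, no smaller constant is valid for all $p$.
\end{thm}

\begin{thm}[\bf Characterization of equality]
\label{thm:equality}
Let $n\ge3$ and $\mu_i=N(m_i,V_i)$. Then $\sC=(1+\gamma_n)\sD$ if and only if $m_1=\dots=m_n$ and $\R^p$ is an orthogonal direct sum of subspaces, invariant under all $V_i$, on each of which one of the following holds:
\begin{enumerate}
\item[(a)] $V_1=\dots=V_n$;
\item[(b)] $V_i=\lambda(I+X_i)$ for a constant $\lambda>0$ and a Clifford simplex $X_1,\dots,X_n$.
\end{enumerate}
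Consequently, equality with $\sD>0$ is possible if and only if $p\ge p_n:=2\min\{r:\mathrm{RH}(r)\ge n-2\}$.
\end{thm}

Table~\ref{tab:constants} lists some values. The nontrivial extremal covariances are singular. However, both costs are continuous in $W_2$, so replacing $V_i$ by $V_i+\varepsilon I$ shows that the constant is also optimal for positive definite covariances.

\begin{table}[h]
\caption{The optimal constant and the least dimension in which it is attained.}
\label{tab:constants}
\begin{center}
\begin{tabular}{cccccc}
\toprule
$n$ & $3$ & $4$ & $6$ & $10$ & $\to\infty$\\
\midrule
$1+\gamma_n$ & $3/2$ & $1+1/\sqrt3$ & $1+\sqrt{2/5}$ & $5/3$ & $\to1+1/\sqrt2\approx1.707$\\
$p_n$ & $2$ & $4$ & $8$ & $16$ & $\to\infty$\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\begin{rem}[\bf Where the constant comes from]
Suppose the $V_i$ are projections of equal rank that sum to a multiple of $I$, and that all principal angles between their ranges have the same cosine $\gamma<1$. The calculation in Example~\ref{ex:clifford} then gives $\sC/\sD=1+\gamma$, where $\gamma$ grows with the rank. The rank cannot exceed $p/2$, since two larger subspaces would intersect. This limits $\gamma$ to $\gamma_n$.

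For arbitrary covariances, this dimension count is not available. In Appendix~\ref{app:main} we replace it with an analysis of variance of the symmetrized cross-covariances of the optimal pairwise couplings. We apply it only to a worst-case configuration, whose optimality conditions supply the moments that the analysis needs.
\end{rem}

\section{Applications}
\label{sec:applications}

\subsection{Wasserstein $K$-means revisited}

Let $W$ be the matrix with entries $W_2^2(\mu_i,\mu_j)$. The relaxation of distance-based $K$-means considered by \citet{ZCY}, following \citet{PW}, is
\begin{equation}
\label{eqn:sdp}
\min\big\{\langle W,Z\rangle:\ Z=Z^\top\succeq0,\ \Tr Z=K,\ Z\vone=\vone,\ Z\ge0\text{ entrywise}\big\}.
\end{equation}
The membership matrix $\sum_k|G_k|^{-1}\vone_{G_k}\vone_{G_k}^\top$ of a partition $\cG$ is feasible and has value $2\sD(\cG)$.

A gap between two objectives does not by itself imply that their minimizers differ. The next theorem shows that here the whole gap can be realized at the minimizers.

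\begin{thm}[\bf Cost of exchanging the two formulations]
\label{thm:kmeans}
Let $c_*=1+1/\sqrt2$.
\begin{enumerate}
\item[(i)] For Gaussian data and any $K$, a partition within a factor $\theta$ of optimal for one of $\sC,\sD$ is within a factor $c_*\theta$ of optimal for the other.
\item[(ii)] For every $c<c_*$, there are Gaussian data and a value of $K$ such that~\eqref{eqn:sdp} has a unique solution, this solution is the membership matrix of the unique minimizer $\hat\cG$ of $\sD$, and $\sC(\hat\cG)>c\min_\cG\sC(\cG)$.
\item[(iii)] For every $c<c_*$, there are Gaussian data and a value of $K$ such that every minimizer $\hat\cG$ of $\sC$ satisfies $\sD(\hat\cG)>c\min_\cG\sD(\cG)$.
\end{enumerate}
\end{thm}

\subsection{Enclosing balls}

By Jung's theorem \citep{Jung}, a Euclidean set of diameter $\Delta$ lies in a ball of radius $\cos(\pi/4)\Delta$, and this is the best dimension-free constant. For Gaussian measures the angle is halved.

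\begin{cor}[\bf Jung's theorem for Gaussians]
\label{cor:jung}
Every nonempty set of Gaussian measures on $\R^p$ with $W_2$-diameter $\Delta<\infty$ lies in a closed $W_2$-ball of radius $\cos(\pi/8)\Delta$ with a Gaussian center. No smaller constant works in all dimensions, even if arbitrary centers are allowed.
\end{cor}

\subsection{Multivariate quantum fidelities}
\label{subsec:fidelity}

Let $\rho_1,\dots,\rho_n$ be quantum states, that is, complex psd matrices of trace one. Write $F(\rho,\sigma)=\|\rho^{1/2}\sigma^{1/2}\|_*$. The average pairwise fidelity and the secrecy-based fidelity of \citet{NMLW} are
\[
F_U=\frac1{n(n-1)}\sum_{i\ne j}F(\rho_i,\rho_j),\qquad
F_S=\frac{nS^2-1}{n-1},\qquad\text{where } S=\max_{\sigma\text{ a state}}\frac1n\sum_{i=1}^nF(\rho_i,\sigma).
\]
They show that $F_S$ lies between $F_U$ and the pairwise average of $\Tr(\rho_i^{1/2}\rho_j^{1/2})$. With the standard bound $\Tr(\rho^{1/2}\sigma^{1/2})\ge F(\rho,\sigma)^2$, this gives $1-F_S\le(1+F_U)(1-F_U)$. We obtain the exact bound in the range $F_U\ge\gamma_n$.

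\begin{cor}[\bf Sharp comparison of fidelities]
\label{cor:fidelity}
For any $n\ge3$ states, $1-F_S\le(1+\gamma_n)(1-F_U)$. Equality is attained for every value of $F_U$ in $[\gamma_n,1]$.
\end{cor}

\section{Discussion}

We have determined how far the parallelogram law can fail for $n$ Gaussian measures, and what this failure costs in Wasserstein $K$-means. Our results concern the objectives and their optimizers. They do not analyze Lloyd-type iterations. Two questions remain. First, we have not found the optimal constant in a fixed dimension $2\le p<p_n$. Second, the examples for Theorem~\ref{thm:kmeans} use a growing number of clusters, and the worst-case loss for fixed $K$ may be smaller.

\appendix

\section{Background on transport costs}
\label{app:background}

Given a center $\nu$, glue optimal couplings of $\nu$ with each $\mu_i$. This gives random vectors $Y\sim\nu$ and $Y_i\sim\mu_i$ with
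\begin{equation}
\label{eqn:gluing}
\sum_iW_2^2(\mu_i,\nu)=\E\sum_i\|Y_i-Y\|^2\ge\frac1n\,\E\sum_{i<j}\|Y_i-Y_j\|^2 .
\end{equation}
Hence $\sC\ge\sD$. Choosing $\nu=\mu_j$ and averaging over $j$ gives $\sC\le2\sD$.

The quantity $W_2^2$ is the squared distance between the means plus $W_2^2$ between the centered measures. Therefore
\begin{equation}
\label{eqn:means}
\sC=\sum_i\|m_i-\bar m\|^2+\sC^\circ,\qquad \sD=\sum_i\|m_i-\bar m\|^2+\sD^\circ,
\end{equation}
where $\bar m$ is the average of the means and $\sC^\circ,\sD^\circ$ are the costs of the centered measures.

\begin{lem}[\bf Lower bound from supports]
\label{lem:support}
Suppose $\mu_i$ is supported on the range of a nonzero orthogonal projection $P_i$. Let $\lambda$ be the largest eigenvalue of $n^{-1}\sum_iP_i$. Then $\sC\ge(1-\lambda)\sum_i\int\|x\|^2\,\mathrm d\mu_i(x)$.
\end{lem}

\begin{proof}
If $x=P_ix$, then $2\langle x,y\rangle\le\lambda\|x\|^2+\lambda^{-1}\|P_iy\|^2$. Thus
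\[
\|x-y\|^2\ge(1-\lambda)\|x\|^2+\|y\|^2-\lambda^{-1}\|P_iy\|^2 .
\]
Integrate against an optimal coupling of $\mu_i$ and $\nu$, sum over $i$, and use $\sum_i\|P_iy\|^2\le n\lambda\|y\|^2$.
\end{proof}

\section{Proofs}

We prove the results in the order in which they were stated.

\subsection{Proof of Lemma~\ref{lem:clifford} in Section~\ref{sec:examples}}

Assume~\eqref{eqn:clifford}. Then $(\sum_iX_i)^2=0$, so $\sum_iX_i=0$. Since $P_iX_i=X_iP_i=P_i$, multiplying the anticommutation relation by $P_i$ on both sides gives $P_iX_jP_i=-P_i/(n-1)$. These two identities are~\eqref{eqn:isoclinic}.

Conversely, assume~\eqref{eqn:isoclinic}. Then $\gamma_n^2\Tr P_i=\Tr(P_iP_j)=\gamma_n^2\Tr P_j$, so all ranks are equal, and the first identity makes them $q/2$. Since $\gamma_n<1$, the ranges of $P_i$ and $P_j$ meet only at zero, and therefore span $\R^q$. On each of these ranges, $(P_i-P_j)^2$ acts as $1-\gamma_n^2$. Hence $(X_i-X_j)^2=4(1-\gamma_n^2)I=\frac{2n}{n-1}I$, which gives~\eqref{eqn:clifford}.\qed

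\subsection{Proof of Theorem~\ref{thm:main} in Section~\ref{sec:main}}
\label{app:main}

We view $np\times np$ matrices as arrays of $p\times p$ blocks. Let $\cQ=\{Q\succeq0:Q_{ii}=I_p\text{ for all }i\}$, which is compact and convex. Define
\[
f(\Gamma)=\sum_{i\ne j}\|\Gamma_{ij}\|_*,\qquad \phi(\Gamma)=\max_{Q\in\cQ}\langle\Gamma,Q\rangle .
\]

\begin{prop}[\bf Block matrix inequality]
\label{prop:block}
For $n\ge2$ and every $\Gamma\succeq0$,
\begin{equation}
\label{eqn:block}
n\Tr\Gamma-\phi(\Gamma)\le(1+\gamma_n)\big[(n-1)\Tr\Gamma-f(\Gamma)\big].
\end{equation}
\end{prop}

We first deduce the theorem. By~\eqref{eqn:means}, it suffices to treat centered measures and then translate $\nu$ by $\bar m$. Put $A_i=V_i^{1/2}$, $A=[A_1\ \cdots\ A_n]$ and $\Gamma=A^\top A$. By~\eqref{eqn:bures}, $n\sD=(n-1)\Tr\Gamma-f(\Gamma)$. Let $Q$ attain $\phi(\Gamma)$, let $(\xi_1,\dots,\xi_n)\sim N(0,Q)$, and set $Y_i=A_i\xi_i\sim\mu_i$. The law $\nu$ of $\bar Y=n^{-1}\sum_iY_i$ is a centered Gaussian, and
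\begin{equation}
\label{eqn:reduction}
\sC\le\sum_iW_2^2(\mu_i,\nu)\le\E\sum_i\|Y_i-\bar Y\|^2=\Tr\Gamma-\frac{\phi(\Gamma)}n\le(1+\gamma_n)\sD .
\end{equation}
Optimality follows from Example~\ref{ex:clifford} for $n\ge3$, and from $\sC\ge\sD$ for $n=2$.

It remains to prove Proposition~\ref{prop:block}. We write $\E_i$ for the average over $i\in[n]$ and $\E_{ij}$ for the average over ordered pairs $i\ne j$. We need the following finite form of Hoeffding's decomposition, which is proved at the end of this subsection.

\begin{lem}[\bf Row averages of a symmetric array]
\label{lem:anova}
Let $n\ge3$, and let $H_{ij}=H_{ji}$, $i\ne j$, be elements of a Euclidean space. Put $H_i=\frac1{n-1}\sum_{j\ne i}H_{ij}$ and $\bar H=\E_iH_i$. Then
\[
\E_{ij}\|H_{ij}\|^2\ge\E_i\|H_i\|^2+\frac n{n-2}\,\E_i\|H_i-\bar H\|^2 .
\]
\end{lem}

\subsubsection{Proof of the block matrix inequality.}

For $n=2$, take $Q_{12}$ to be an orthogonal polar factor of $\Gamma_{12}$. This gives $\phi(\Gamma)\ge\Tr\Gamma+f(\Gamma)$, which is~\eqref{eqn:block}. From now on let $n\ge3$, and set
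\[
\gamma=\gamma_n,\qquad \beta=\frac n{(n-1)(1+\gamma)}=2(1-\gamma).
\]
Since $1/2\le\gamma<1$, we have
\begin{equation}
\label{eqn:beta}
0<\beta\le1\le2\gamma,\qquad 1-\beta+\frac1{n-1}=\beta\gamma .
\end{equation}
Define
\[
\alpha=\max\Big\{\frac{f(\Gamma)}{n-1}-\frac\beta n\,\phi(\Gamma):\ \Gamma\succeq0,\ \Tr\Gamma=1\Big\}.
\]
The maximum exists by compactness. By homogeneity, \eqref{eqn:block} is equivalent to $\alpha\le1-\beta$. The matrix with all blocks equal to $I_p/(np)$ has $f=n-1$ and $\phi=n$. Hence
\begin{equation}
\label{eqn:alpha}
\alpha\ge1-\beta\ge0 .
\end{equation}
Call a nonzero $\Gamma\succeq0$ \emph{extremal} if $\Gamma/\Tr\Gamma$ attains $\alpha$. Fix any extremal $\Gamma$ and any factorization $\Gamma=A^\top A$, where $A=[A_1\ \cdots\ A_n]$ and each $A_i$ has $p$ columns. Put $V_i=A_iA_i^\top$ and $\bar V=\E_iV_i=AA^\top/n$.

\medskip
\emph{Step 1} ({\bf Optimality conditions}). For $i<j$, take a singular value decomposition $\Gamma_{ij}=O_1\Sigma O_2^\top$. Set $U_{ij}=O_1O_2^\top$ and $U_{ji}=U_{ij}^\top$, and let $U_{ii}=0$. For all $i\ne j$, the matrix $U_{ij}$ is orthogonal and
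\[
L_{ij}:=\Gamma_{ij}U_{ji}=U_{ij}\Gamma_{ji}=(\Gamma_{ij}\Gamma_{ji})^{1/2}\succeq0 .
\]
Moreover, $\langle\Gamma,U\rangle=f(\Gamma)$, and $\langle\Gamma',U\rangle\le f(\Gamma')$ for every $\Gamma'$. The definition of $\alpha$ therefore gives
\[
\max_{\Gamma'\succeq0,\ \Tr\Gamma'=1}\ \min_{Q\in\cQ}\ \Big\langle\Gamma',\ \frac U{n-1}-\frac\beta nQ\Big\rangle\le\alpha .
\]
By the minimax theorem, there is $Q\in\cQ$ with $R:=\alpha I+\frac\beta nQ-\frac1{n-1}U\succeq0$. Extremality of $\Gamma$ yields
\[
0\le\langle\Gamma,R\rangle=\frac\beta n\big[\langle\Gamma,Q\rangle-\phi(\Gamma)\big]\le0 .
\]
Thus $Q$ attains $\phi(\Gamma)$ and $AR=0$. The latter says that
\begin{equation}
\label{eqn:euler}
\frac1{n-1}AU=\alpha A+\frac\beta nAQ .
\end{equation}

The SDP defining $\phi(\Gamma)$ has a finite value and the strictly feasible point $I$. Its dual optimum is therefore attained, with no duality gap. By complementary slackness, there is a symmetric block diagonal matrix $\Lambda=\mathrm{diag}(\Lambda_1,\dots,\Lambda_n)$ such that
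\begin{equation}
\label{eqn:dual}
n\Lambda\succeq\Gamma,\qquad \Gamma Q=n\Lambda Q .
\end{equation}
Multiply~\eqref{eqn:euler} by $A^\top$ on the left and take the $i$-th diagonal block. Using~\eqref{eqn:dual}, we obtain
\begin{equation}
\label{eqn:Li}
L_i:=\frac1{n-1}\sum_{j\ne i}L_{ij}=\alpha\Gamma_{ii}+\beta\Lambda_i .
\end{equation}

\medskip
\emph{Step 2} ({\bf A covariance identity}). Introduce the scalars
\[
a=\E_i\|\Gamma_{ii}\|^2=\E_i\|V_i\|^2,\qquad b=\E_i\langle\Gamma_{ii},\Lambda_i\rangle,\qquad c=\E_i\|\Lambda_i\|^2,
\]
\[
r=\frac{\|\Gamma\|^2}{n^2}=\|\bar V\|^2>0,\qquad v=a-r=\E_i\|V_i-\bar V\|^2 .
\]
Since $\langle\Gamma,n\Lambda-\Gamma\rangle\ge0$, we have
\begin{equation}
\label{eqn:b_ge_r}
b\ge r .
\end{equation}
For $i\ne j$, let
\[
M_{ij}=A_iU_{ij}A_j^\top=M_{ji}^\top,\qquad H_{ij}=\tfrac12(M_{ij}+M_{ji}),\qquad N_i=\frac1{n-1}\sum_{j\ne i}M_{ij}.
\]
Here $M_{ij}$ is the cross-covariance of an optimal coupling of $N(0,V_i)$ and $N(0,V_j)$. In the notation of Lemma~\ref{lem:anova}, $H_i$ is the symmetric part of $N_i$. We now compute
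\[
w:=\E_i\langle H_i-\bar H,\ V_i-\bar V\rangle=\E_i\langle H_i,V_i\rangle-\langle\bar H,\bar V\rangle .
\]
By cyclicity of the trace, $\langle H_{ij},V_i\rangle=\Tr(M_{ij}V_i)=\langle L_{ij},\Gamma_{ii}\rangle$. Hence~\eqref{eqn:Li} gives $\E_i\langle H_i,V_i\rangle=\alpha a+\beta b$. Next, by~\eqref{eqn:euler},
\[
\bar H=\frac{AUA^\top}{n(n-1)}=\alpha\bar V+\frac\beta{n^2}AQA^\top,
\qquad\text{so}\qquad
\langle\bar H,\bar V\rangle=\alpha r+\frac\beta{n^3}\Tr(\Gamma Q\Gamma).
\]
The identity in~\eqref{eqn:dual} and its transpose give $\Tr(\Gamma Q\Gamma)=n^2\Tr(\Lambda Q\Lambda)=n^3c$. Therefore
\begin{equation}
\label{eqn:w}
w=\alpha v+\beta(b-c).
\end{equation}

\medskip
\emph{Step 3} ({\bf Lower bound for the covariance}). Put
\[
s:=\E_{ij}\|L_{ij}\|^2=\E_{ij}\|\Gamma_{ij}\|^2=\frac{n^2r-na}{n(n-1)}=r-\frac v{n-1},
\]
and let
\[
J:=\E_{ij}\|L_{ij}-L_i\|^2=s-\E_i\|L_i\|^2\ge0,\qquad
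\varepsilon:=\big[(\alpha+\beta)^2-1\big]r\ge0 .
\]
By~\eqref{eqn:Li}, $\E_i\|L_i\|^2=\alpha^2a+2\alpha\beta b+\beta^2c$. Substitute $a=r+v$, and use~\eqref{eqn:w} in the form $\beta^2c=\beta^2b-\beta w+\alpha\beta v$. This gives
\[
J=(1-\alpha^2)r-(2\alpha\beta+\beta^2)b+\beta w-\Big[\alpha(\alpha+\beta)+\frac1{n-1}\Big]v .
\]
By~\eqref{eqn:alpha} and~\eqref{eqn:b_ge_r}, the first two terms sum to at most $-\varepsilon$. By~\eqref{eqn:alpha} and~\eqref{eqn:beta}, the bracket is at least $\beta\gamma$. Hence $J+\varepsilon\le\beta(w-\gamma v)$. In particular $w\ge\gamma v$, and since $\beta\le2\gamma$,
\begin{equation}
\label{eqn:lower}
J+\varepsilon\le2\gamma\,(w-\gamma v).
\end{equation}

\medskip
\emph{Step 4} ({\bf Upper bound for the variance}). For $i\ne j$, we have
\[
\|M_{ij}\|^2=\Tr(\Gamma_{ii}U_{ij}\Gamma_{jj}U_{ji})\le\tfrac12\big(\|\Gamma_{ii}\|^2+\|\Gamma_{jj}\|^2\big),
\qquad
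\Tr(M_{ij}^2)=\Tr\big[(U_{ij}\Gamma_{ji})^2\big]=\|L_{ij}\|^2 .
\]
Since $\|H_{ij}\|^2=\frac12\|M_{ij}\|^2+\frac12\Tr(M_{ij}^2)$, it follows that
\begin{equation}
\label{eqn:Hij}
\E_{ij}\|H_{ij}\|^2\le\frac{a+s}2=s+\frac n{2(n-1)}\,v .
\end{equation}
Let $B_i=\frac1{n-1}\sum_{j\ne i}U_{ij}A_j^\top$. Then
\begin{equation}
\label{eqn:AB}
N_i=A_iB_i,\qquad L_i=B_iA_i,
\end{equation}
so $\Tr(N_i^2)=\|L_i\|^2$. Splitting $N_i$ into its symmetric and skew parts also gives $\Tr(N_i^2)=\|H_i\|^2-\|N_i-H_i\|^2$. With $\eta:=\E_i\|N_i-H_i\|^2$, we conclude that
\begin{equation}
\label{eqn:Hi}
\E_i\|H_i\|^2=s-J+\eta .
\end{equation}
Insert~\eqref{eqn:Hij} and~\eqref{eqn:Hi} into Lemma~\ref{lem:anova}, cancel $s$, and multiply by $(n-2)/n$. Since $\gamma^2=(n-2)/(2n-2)$, the result is
\begin{equation}
\label{eqn:upper}
h:=\E_i\|H_i-\bar H\|^2\le\gamma^2v+\frac{n-2}n\,(J-\eta).
\end{equation}

\medskip
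\emph{Step 5} ({\bf Combine the two bounds}). By~\eqref{eqn:upper} and then~\eqref{eqn:lower},
\begin{align*}
\E_i\big\|(H_i-\bar H)-\gamma(V_i-\bar V)\big\|^2
&=h-2\gamma w+\gamma^2v\\
&\le\frac{n-2}n(J-\eta)-2\gamma(w-\gamma v)\\
&\le-\frac2nJ-\frac{n-2}n\,\eta-\varepsilon .
\end{align*}
The left side is nonnegative, and so are $J$, $\eta$ and $\varepsilon$. All four therefore vanish. Since $r>0$, the identity $\varepsilon=0$ means $\alpha+\beta=1$. This proves Proposition~\ref{prop:block}.

We record the other three conclusions for later use. For every extremal $\Gamma$ and every factorization,
\begin{equation}
\label{eqn:rigid}
L_{ij}=L_i\quad(j\ne i),\qquad N_i=N_i^\top,\qquad N_i-\gamma V_i\ \text{ does not depend on }i .
\end{equation}
\qed

\subsubsection{Proof of Lemma~\ref{lem:anova}.}

Let $g_i=H_i-\bar H$ and $h=\E_i\|g_i\|^2$. Symmetry of the array and $\sum_ig_i=0$ give
\[
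\E_{ij}\langle H_{ij}-\bar H,\ g_i+g_j\rangle=2h,\qquad \E_{ij}\|g_i+g_j\|^2=\frac{2(n-2)}{n-1}\,h .
\]
By the Cauchy--Schwarz inequality,
\[
\E_{ij}\|H_{ij}-\bar H\|^2\ge\frac{2(n-1)}{n-2}\,h=h+\frac n{n-2}\,h .
\]
Adding $\|\bar H\|^2$ to both sides proves the lemma.\qed

\subsection{Proof of Theorem~\ref{thm:equality} in Section~\ref{sec:main}}

Write $\gamma=\gamma_n$.

\emph{Step 1} ({\bf Sufficiency}). Suppose the means agree and the stated decomposition exists. By~\eqref{eqn:bures}, $\sD$ is the sum of its values on the summands. Projecting a center onto each summand shows that $\sC$ is at least the sum of its values on the summands. Both costs vanish in case (a), and their ratio is $1+\gamma$ in case (b) by Example~\ref{ex:clifford}. Hence $\sC\ge(1+\gamma)\sD$, and Theorem~\ref{thm:main} gives equality.

\medskip
\emph{Step 2} ({\bf Construct invariant subspaces}). Conversely, suppose $\sC=(1+\gamma)\sD$. Since $\gamma>0$ and $\sC^\circ\le(1+\gamma)\sD^\circ$, \eqref{eqn:means} forces the means to agree. Equality then holds throughout~\eqref{eqn:reduction}. If all $V_i$ vanish, we are in case (a). Otherwise $\Gamma=A^\top A$ is extremal, where $A_i=V_i^{1/2}$, and~\eqref{eqn:rigid} applies. In particular,
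\begin{equation}
\label{eqn:compress}
A_iV_jA_i=L_{ij}^2=L_i^2\qquad\text{for all }j\ne i .
\end{equation}
By~\eqref{eqn:AB},
\[
N_iM_{ij}=A_iL_iU_{ij}A_j=A_iL_{ij}U_{ij}A_j=A_i\Gamma_{ij}A_j=V_iV_j .
\]
Averaging over $j\ne i$ gives
\begin{equation}
\label{eqn:Nsquare}
N_i^2=\frac{V_i(n\bar V-V_i)}{n-1}.
\end{equation}
The left side is symmetric, so $V_i$ commutes with $\bar V$. By~\eqref{eqn:AB}, the symmetric matrix $N_i$ has the same eigenvalues as $L_i\succeq0$. It is therefore the psd square root of the right side of~\eqref{eqn:Nsquare}, and it commutes with $V_i$. The symmetric matrix $T=N_i-\gamma V_i$ does not depend on $i$, so it commutes with every $V_i$ and with $\bar V$. The joint eigenspaces of $\bar V$ and $T$ thus give an orthogonal decomposition of $\R^p$ that is invariant under all $V_i$.

\medskip
\emph{Step 3} ({\bf Identify the summands}). Restrict to a joint eigenspace, on which $\bar V=\lambda I$ and $T=tI$. Equation~\eqref{eqn:Nsquare} becomes
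\[
(n-1)(\gamma V_i+tI)^2=V_i(n\lambda I-V_i).
\]
If $t\ne0$, then each $V_i$ is invertible on this subspace. By~\eqref{eqn:compress}, the $V_j$ with $j\ne i$ coincide there. This holds for every $i$ and $n\ge3$, so we are in case (a).

If $t=0$, the equation reduces to $V_i^2=2\lambda V_i$. When $\lambda=0$, we are again in case (a). When $\lambda>0$, we have $V_i=2\lambda P_i$ for orthogonal projections with $\sum_iP_i=\frac n2I$. By~\eqref{eqn:compress}, $P_iP_jP_i$ is the same for all $j\ne i$. It therefore equals its average over $j\ne i$, which is $\frac{n/2-1}{n-1}P_i=\gamma^2P_i$. Lemma~\ref{lem:clifford} now gives case (b).

Finally, $\sD>0$ holds exactly when a summand of type (b) is present. The claim about $p_n$ follows from the existence criterion stated after Lemma~\ref{lem:clifford}.\qed

\subsection{Proof of Theorem~\ref{thm:kmeans} in Section~\ref{sec:applications}}

Applying Theorem~\ref{thm:main} to each cluster gives $\sD(\cG)\le\sC(\cG)\le c_*\sD(\cG)$ for every partition. This proves (i).

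\medskip
\emph{Step 1} ({\bf Construct the data}). Let $K\ge2$, $n=K^2$ and $p=2^K$. Take the matrices~\eqref{eqn:generators} with $\ell=K$ and put $P_a=(I+E_a)/2$. For $\tau>0$, define
\[
\mu_{ab}=N\big(\tau e_b,\ 2^{1-K}P_a\big),\qquad a,b\in[K],
\]
where the $e_b$ are standard basis vectors. Each covariance has trace one, and $P_aP_{a'}P_a=P_a/2$ for $a\ne a'$. With $\delta=1-1/\sqrt2=1/(2c_*)$, formula~\eqref{eqn:bures} gives
\begin{equation}
\label{eqn:grid}
W_2^2(\mu_{ab},\mu_{a'b'})=2\delta\,1\{a\ne a'\}+2\tau^2\,1\{b\ne b'\}.
\end{equation}
For a cluster $G\subset[K]^2$, let $u,u'\in\R^K$ be the empirical distributions of its two indices. Put $x_G=\|u\|$ and $y_G=\|u'\|$. Since $(\sum_au_aE_a)^2=x_G^2I$, the largest eigenvalue of $\sum_au_aP_a$ is at most $(1+x_G)/2$. By~\eqref{eqn:grid}, \eqref{eqn:means} and Lemma~\ref{lem:support},
\begin{equation}
\label{eqn:grid_costs}
\frac{\sD(G)}{|G|}=\delta(1-x_G^2)+\tau^2(1-y_G^2),\qquad
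\frac{\sC(G)}{|G|}\ge\frac{1-x_G}2+\tau^2(1-y_G^2).
\end{equation}
Let $\cG_{\rm cov}$ group the data by $a$, and let $\cG_{\rm mean}$ group them by $b$. Each cluster of $\cG_{\rm cov}$ consists of translates of one measure. Hence
\begin{equation}
\label{eqn:two_partitions}
\sC(\cG_{\rm cov})\le n\tau^2,\qquad \sD(\cG_{\rm mean})\le n\delta,\qquad \sC(\cG_{\rm mean})\ge\frac n2\,(1-K^{-1/2}).
\end{equation}

\medskip
\emph{Step 2} ({\bf Proof of (ii)}). Take $\tau^2>\delta$. Let $\Pi_0,\Pi_1,\Pi_2$ be the orthogonal projections in $\R^n$ onto the constants, the mean-zero functions of $a$, and the mean-zero functions of $b$. These three subspaces are mutually orthogonal. By~\eqref{eqn:grid},
\[
W=2(\delta+\tau^2)(n-K)\Pi_0-2K(\delta\,\Pi_1+\tau^2\Pi_2).
\]
A feasible $Z$ in~\eqref{eqn:sdp} is psd and doubly stochastic, so $0\preceq Z\preceq I$ and $\langle\Pi_0,Z\rangle=1$. The numbers $z_j=\langle\Pi_j,Z\rangle$ are nonnegative and satisfy $z_1+z_2\le K-1$. Therefore $\delta z_1+\tau^2z_2\le\tau^2(K-1)$, with equality only if $z_2=K-1$.

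In that case $Z$ is the identity on the range of $\Pi_0+\Pi_2$, and $\Tr Z=K$ forces $Z=\Pi_0+\Pi_2$. This is the membership matrix of $\cG_{\rm mean}$. It is thus the unique solution of~\eqref{eqn:sdp}, and $\cG_{\rm mean}$ is the unique minimizer of $\sD$. By~\eqref{eqn:two_partitions},
\[
\frac{\sC(\cG_{\rm mean})}{\min_\cG\sC(\cG)}\ge\frac{1-K^{-1/2}}{2\tau^2},
\]
which tends to $c_*$ as $K\to\infty$ and $\tau^2\downarrow\delta$.

\medskip
\emph{Step 3} ({\bf Proof of (iii)}). Take $0<\tau^2<1/2$. For a cluster $G$, the unit vectors $\hat u=u/x_G$ and $\hat u'=u'/y_G$ have entries in $[0,1]$. Hence
\[
|G|(x_G+y_G)=\sum_{(a,b)\in G}(\hat u_a+\hat u'_b)\le\sum_{(a,b)\in G}(1+\hat u_a\hat u'_b)\le|G|+|G|^{1/2},
\]
where the last step is the Cauchy--Schwarz inequality.

Let $\hat\cG$ minimize $\sC$. Let $\bar x,\bar y$ be the averages of $x_G,y_G$ over its clusters, with weights $|G|/n$. Since $\sum_G|G|^{1/2}\le(Kn)^{1/2}$, we get $\bar x+\bar y\le1+K^{-1/2}$. Using~\eqref{eqn:two_partitions}, \eqref{eqn:grid_costs} and $y_G^2\le y_G$,
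\[
\tau^2\ge\frac{\sC(\hat\cG)}n\ge\frac{1-\bar x}2+\tau^2(1-\bar y)\ge\frac{\bar y-K^{-1/2}}2+\tau^2(1-\bar y).
\]
Thus $\bar y\le K^{-1/2}/(1-2\tau^2)$. Applying~\eqref{eqn:grid_costs} and~\eqref{eqn:two_partitions} once more,
\[
\frac{\sD(\hat\cG)}{\min_\cG\sD(\cG)}\ge\frac{\tau^2}\delta\Big(1-\frac{K^{-1/2}}{1-2\tau^2}\Big).
\]
Let $K\to\infty$ and then $\tau^2\uparrow1/2$. The right side tends to $c_*$.\qed

\subsection{Proof of Corollary~\ref{cor:jung} in Section~\ref{sec:applications}}

Note that $\cos^2(\pi/8)=c_*/2$. Fix $\mu_0$ in the given set, and let
\[
\mathcal B=\{(m,V):\ V\succeq0,\ W_2(N(m,V),\mu_0)\le2\Delta\}.
\]
For a Gaussian $\mu$, the function $(m,V)\mapsto W_2^2(N(m,V),\mu)$ is continuous and convex. This follows from~\eqref{eqn:bures} and concavity of the trace of the square root. In particular, the bounded set $\mathcal B$ is compact and convex.

Take $\mu_1,\dots,\mu_N$ in the given set and rational probability weights $w_i$. Applying Theorem~\ref{thm:main} to a list with repetitions gives a Gaussian $\nu$ with
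\[
\sum_iw_iW_2^2(\mu_i,\nu)\le c_*\Delta^2/2 .
\]
This $\nu$ is within distance $\Delta$ of some $\mu_i$, so its parameters lie in $\mathcal B$. By compactness, the same conclusion holds for all probability weights. The minimax theorem now gives a point of $\mathcal B$ with $\max_iW_2^2(\mu_i,\nu)\le c_*\Delta^2/2$. The finite intersection property in $\mathcal B$ extends this to the whole set.

For optimality, Example~\ref{ex:clifford} has $\Delta^2=q(1-\gamma_n)$, and every center satisfies $\max_iW_2^2(\mu_i,\nu)\ge\sC/n=q/4$. The ratio $1/(4-4\gamma_n)$ tends to $c_*/2$.\qed

\subsection{Proof of Corollary~\ref{cor:fidelity} in Section~\ref{sec:applications}}

For a complex psd matrix $\rho$, define the real psd matrix
\[
\tilde\rho=\frac12\begin{pmatrix}\operatorname{Re}\rho&-\operatorname{Im}\rho\\ \operatorname{Im}\rho&\operatorname{Re}\rho\end{pmatrix}.
\]
This map preserves traces and fidelities. Its image consists of the real psd matrices that commute with the orthogonal matrix $O$ representing multiplication by $\sqrt{-1}$. For $\mu_i=N(0,\tilde\rho_i)$, formula~\eqref{eqn:bures} gives $\sD=(n-1)(1-F_U)$.

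Let $\nu=N(0,V)$ be the center in Theorem~\ref{thm:main}. By convexity and invariance under $O$, replacing $V$ by $(V+OVO^\top)/2$ does not increase its cost. We may therefore take $V=t^2\tilde\sigma$ for a state $\sigma$ and some $t\ge0$. Then
\[
(1+\gamma_n)\sD\ge\sum_i\big[1+t^2-2tF(\rho_i,\sigma)\big]\ge n(1+t^2-2tS)\ge n(1-S^2)=(n-1)(1-F_S),
\]
which is the claimed inequality.

For equality, take the projections of Example~\ref{ex:clifford} and $\theta\in[0,1]$. Set $\rho_i=(1-\theta)\oplus(2\theta/q)P_i$ on $\mathbb C\oplus\mathbb C^q$. Then $1-F_U=\theta(1-\gamma_n)$, so $F_U$ ranges over $[\gamma_n,1]$. Let $\sigma$ be a state with diagonal blocks $\sigma_0$ and $\sigma_1$. Fidelity does not decrease under a measurement \citep[Proposition 3.1]{NMLW}, so
\[
F(\rho_i,\sigma)\le\sqrt{(1-\theta)\sigma_0}+\sqrt{\theta\Tr(P_i\sigma_1)} .
\]
Average over $i$, and use $\E_iP_i=I/2$ and the Cauchy--Schwarz inequality:
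\[
\E_iF(\rho_i,\sigma)\le\sqrt{(1-\theta)\sigma_0}+\sqrt{\theta(1-\sigma_0)/2}\le\sqrt{1-\theta/2}.
\]
Hence $S^2\le1-\theta/2$, and
\[
1-F_S\ge\frac{n\theta}{2(n-1)}=\theta(1-\gamma_n^2)=(1+\gamma_n)(1-F_U).
\]
Together with the upper bound, this gives equality.\qed

\end{document}
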